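\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bl}{\boldsymbol{l}}

\title{A Direct Proof of Optimality for Adaptive Search\\ with Entropy Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor that looks for a hidden object must decide what to examine next on the basis of noisy reports. For sensors that partition the search domain, Ding and Casta\~n\'on showed that the expected final entropy is minimized by giving the regions the same posterior probabilities at every stage, and they computed the optimal cost. We prove their theorem by evaluating Bayes' rule at the true location of the object, taking logarithms, and averaging. The proof uses no dynamic programming, no concavity, and no properties of mutual information or conditional entropy. The same identity gives their results for teams of Boolean sensors and for sensors with costly precision modes.
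\end{abstract}

\section{Introduction}

Locating an object with unreliable sensors is a basic task in surveillance and imaging. Classical search theory \cite{Stone} allocates effort in advance. When the sensor can react to its own measurements, the task becomes a stochastic control problem whose state is a probability density, and such problems seldom have explicit solutions.

Jedynak et al.\ \cite{JFS} found an exception. For noisy yes/no questions, with the posterior differential entropy as the cost, greedy policies are optimal. One of them generalizes Horstein's bisection scheme \cite{Horstein}. Sznitman et al.\ \cite{Sznitman} added a choice among measurements of different cost, and Tsiligkaridis et al.\ \cite{TSH} treated several sensors working together. Ding and Casta\~n\'on \cite{DC} solved the problem for a sensor that distinguishes any finite number of regions, and derived the multi-sensor solution from it. Their proof computes the one-stage change in entropy and then verifies Bellman's equation by backward induction.

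The simplest earlier proofs that we know replace Bellman's equation by information theory, in the manner of Shannon's converse for channels with feedback \cite{Shannon}. Pallone et al.\ \cite[Section 3]{PFH} treat multiple-choice queries in this way. They apply the symmetry of mutual information three times, together with a conditional independence argument, to find the one-stage gain. They then add the gains by the chain rule. Chung et al.\ \cite[Section III-A]{Chung} give a brief version for the binary symmetric channel.

In this paper, we work with one real random variable, the value $p_n(X)$ of the posterior density at the true location. Bayes' rule multiplies it by one factor per stage, so its logarithm is a sum. The expectation of that sum is the cost of the policy, and the theorem can be read off from it. This removes the information-theoretic steps without hiding them elsewhere. Even the briefest chain-rule proof needs the symmetry of mutual information between the location and a measurement, and that symmetry is itself proved by averaging the logarithm of Bayes' rule. Here one such average is the whole computation.

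The device has been used before. Shayevitz and Feder \cite{SF} take the logarithm of the Bayes recursion at the message point to find the almost sure growth rate of the posterior under their posterior matching scheme; see also \cite{Mesa}. We apply it to an arbitrary policy, where it gives the lower bound and its attainment together. The resulting formula for the cost is the one obtained in \cite{PFH} through mutual information, and the optimality theorems are those of \cite{DC}. Our contribution is the shorter derivation.

Section \ref{sec:single} states the main theorem, on multi-region search. Section \ref{sec:multi} treats teams of Boolean sensors, Section \ref{sec:prec} adds precision modes, and Section \ref{sec:concl} concludes. The proofs are in the Appendix and use no result from the papers cited.

\section{Multi-Region Search with One Noisy Sensor}
\label{sec:single}

\subsection{The Search Model}

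The location $X$ of the object lies in a compact set $\mathcal X\subset\mathbb R^d$ and has density $p_0$. We write $H(p)=-\int p\log p$, with logarithms to base 2, and assume that $H(p_0)$ is finite.

A \emph{sensing mode} is a partition $A=(A^{(1)},\dots,A^{(K)})$ of $\mathcal X$ into measurable regions, some of which may be empty. An \emph{error model} is a list $f_1,\dots,f_K$ of probability distributions on a discrete set $\mathcal Y$. At stage $n$, a \emph{policy} chooses a mode $A_n$ as a function of the history $D_{n-1}=(Y_1,\dots,Y_{n-1})$. If $Z_n$ is the index of the region of $A_n$ that contains $X$, the measurement $Y_n$ satisfies
\[
P(Y_n=y\mid X,D_{n-1})=f_{Z_n}(y).
\]

The \emph{information state} $p_n$ is the density of $X$ given $D_n$. The \emph{operating point} $\bu_n$ is the probability vector with entries $u_n^{(k)}=\int_{A_n^{(k)}}p_{n-1}$. For any probability vector $\bu$, put $\eta_{\bu}=\sum_k u^{(k)}f_k$. The model gives
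\begin{equation}\label{eq:law}
P(Z_n=k,\ Y_n=y\mid D_{n-1})=u_n^{(k)}f_k(y),
\end{equation}
and Bayes' rule reads
\begin{equation}\label{eq:bayes}
p_n(x)=p_{n-1}(x)\,\frac{f_k(Y_n)}{\eta_{\bu_n}(Y_n)}\qquad\text{for } x\in A_n^{(k)}.
\end{equation}

The objective is to minimize $E[H(p_N)]$ for a given horizon $N$. For a density $p$ of finite entropy, the value function $V(p,n)$ is the infimum of this cost when the search starts from $p_n=p$, with $N-n$ stages left.

\subsection{Optimal Policies for Multi-Region Search}

Define
\begin{equation}\label{eq:phi}
\varphi(\bu)=\sum_{y}\sum_{k} u^{(k)}f_k(y)\log\frac{f_k(y)}{\eta_{\bu}(y)},
\end{equation}
omitting terms with $u^{(k)}f_k(y)=0$. Splitting the logarithm gives the form used in \cite{DC}, namely $\mathcal H(\eta_{\bu})-\sum_k u^{(k)}\mathcal H(f_k)$, whenever the Shannon entropies $\mathcal H(f_k)$ are finite. The function $\varphi$ is continuous on the simplex, so it has a maximum $\varphi^*$, the capacity of the error model. Continuity is clear for finite $\mathcal Y$. The last paragraph of the Appendix covers infinite $\mathcal Y$, including continuous measurements.

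\begin{proposition}[Cost of an Arbitrary Policy]\label{prop:cost}
Every policy satisfies
\begin{equation}\label{eq:cost}
E[H(p_N)]=H(p_0)-\sum_{n=1}^N E[\varphi(\bu_n)].
\end{equation}
This includes the case where the error model at stage $n$ is chosen from a finite list as a function of $D_{n-1}$, with $\varphi(\bu_n)$ computed from the model in use.
\end{proposition}

To minimize \eqref{eq:cost} we need to know which operating points are available. As in \cite{DC}, the intermediate value theorem shows that all of them are. Let $\mathcal X\subset[-C,C]^d$, and let $p$ be any density on $\mathcal X$. The function $F(t)=\int_{\{x_1\le t\}}p$ rises continuously from $0$ to $1$ on $[-C,C]$. Given $\bu$ and $1\le k<K$, let $t_k$ be the least point of this interval with $F(t_k)=u^{(1)}+\dots+u^{(k)}$. With $t_0=-\infty$ and $t_K=\infty$, the slabs
\begin{equation}\label{eq:slabs}
A^{(k)}=\{x\in\mathcal X: t_{k-1}<x_1\le t_k\}
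\end{equation}
partition $\mathcal X$ and have probabilities $u^{(1)},\dots,u^{(K)}$ under $p$.

We can now state the main theorem, Proposition 2.2 of \cite{DC}.

\begin{proposition}[Optimal Multi-Region Search]\label{prop:main}
Let $\bu^*$ be any maximizer of $\varphi$. There are policies with $\bu_n=\bu^*$ at every stage, and each of them is optimal. More generally, a policy is optimal if and only if $\varphi(\bu_n)=\varphi^*$ almost surely for $n=1,\dots,N$. The value function is
\[
V(p,n)=H(p)-(N-n)\varphi^*.
\]
\end{proposition}

The slab policy with $\bu=\bu^*$ depends only on the current information state, and not on $N$. The proposition therefore also holds when policies are restricted to functions of the information state, as they are in \cite{DC}.

We allow any maximizer because $\bu^*$ need not be unique, contrary to a remark in \cite{DC}. For example, let $K=4$ and let $f_k$ be uniform on $\{k,k+1\}$ modulo 4. Then $\varphi(\bu)=\mathcal H(\eta_{\bu})-1$, which is maximized by both $(\frac12,0,\frac12,0)$ and $(0,\frac12,0,\frac12)$.

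\section{Search with Several Noisy Boolean Sensors}
\label{sec:multi}

\subsection{The Joint Sensing Model}

Suppose that $M$ sensors act together at each stage. Sensor $m$ chooses a measurable set, and its label $Z^{(m)}\in\{0,1\}$ indicates whether $X$ lies in that set. It reports $Y^{(m)}$ with distribution $f^{(m)}_{Z^{(m)}}$. The reports are independent given $X$ and the history.

Choosing $M$ sets is the same as choosing a partition indexed by the label vectors $i\in\{0,1\}^M$. The team is thus one sensor with $K=2^M$ and error model
\[
q_i(y^{(1)},\dots,y^{(M)})=\prod_{m=1}^M f^{(m)}_{i_m}(y^{(m)}),
\]
and Proposition \ref{prop:main} applies to it. We write $\varphi$ for the function \eqref{eq:phi} of the team. We write $\varphi^{(m)}(v)$ for that of sensor $m$ alone, where $v$ is the probability of its set, and $\varphi^{(m)*}$ for its maximum.

\subsection{Optimal Policies for Joint Sensing}

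The next statement is Proposition 3.4 of \cite{DC}, a form of the classical additivity of capacity over parallel channels.

\begin{proposition}[Decoupling]\label{prop:dec}
Let $v_m^*$ maximize $\varphi^{(m)}$ for each $m$. Then $\varphi^*=\sum_m\varphi^{(m)*}$, and this maximum is attained at
\begin{equation}\label{eq:prod}
u_i^*=\prod_{m=1}^M (v_m^*)^{i_m}(1-v_m^*)^{1-i_m}.
\end{equation}
If $f_0^{(m)}\ne f_1^{(m)}$ for every $m$, there is no other maximizer.
\end{proposition}

The proof reads the $M$ reports one at a time and applies Proposition \ref{prop:cost}, so the subadditivity of entropy is not needed. Tsiligkaridis et al.\ \cite[Section III-D]{TSH} offer this way of viewing a batch as intuition for their equivalence theorem.

That equivalence also follows. Suppose that the sensors take turns within each stage, each seeing all earlier reports. By \eqref{eq:cost} and \eqref{eq:slabs}, the optimal cost of these $NM$ steps is $H(p_0)-N\sum_m\varphi^{(m)*}$, which equals the optimal cost of joint sensing.

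\section{Boolean Sensors with a Choice of Precision}
\label{sec:prec}

Now let sensor $m$ also choose a precision mode $l$ from a finite set at each stage. The mode determines its error model, and hence a function $\varphi^{(m,l)}$, and it costs $W^{(m)}(l)$. Write $\bl=(l^{(1)},\dots,l^{(M)})$ for the choices of the team and $\varphi^{\bl}$ for the resulting joint function. For a given weight $\gamma$, the objective becomes
\[
J=E\Big[H(p_N)+\gamma\sum_{n=1}^N\sum_{m=1}^M W^{(m)}(l_n^{(m)})\Big].
\]
Define the net gains
\[
G(\bu,\bl)=\varphi^{\bl}(\bu)-\gamma\sum_m W^{(m)}(l^{(m)}),\qquad
G^{(m)}(v,l)=\varphi^{(m,l)}(v)-\gamma W^{(m)}(l),
\]
with maxima $G^*$ and $G^{(m)*}$. The following combines Propositions 4.2 and 4.3 of \cite{DC}.

\begin{proposition}[Optimal Search with Precision Modes]\label{prop:prec}
Any policy that uses a maximizer of $G$ at every stage is optimal, and the value function is $H(p)-(N-n)G^*$. Moreover, $G^*=\sum_m G^{(m)*}$. If $(v_m^*,l^{(m)*})$ maximizes $G^{(m)}$ for each $m$, then the operating point \eqref{eq:prod} and the modes $(l^{(1)*},\dots,l^{(M)*})$ maximize $G$.
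\end{proposition}

\section{Conclusion}
\label{sec:concl}

The entropy objective is nonlinear in the information state, but it is the mean of $-\log p_N(X)$, which is additive over stages. The conditional mean of each increment depends only on the operating point and the error model, and every operating point is always available. These facts account for the optimal policies in all three models of \cite{DC}. If the shapes of the regions are constrained, \eqref{eq:cost} and the resulting lower bound still hold, but the bound may no longer be attained.

\section*{Appendix}

\begin{proof}[\bf Proof of Proposition \ref{prop:cost}]
Put $x=X$ in \eqref{eq:bayes}. All factors are positive almost surely, so we may take logarithms and sum over the stages:
\[
-\log p_N(X)=-\log p_0(X)-\sum_{n=1}^N\log\frac{f_{Z_n}(Y_n)}{\eta_{\bu_n}(Y_n)}.
\]
The terms on the right are integrable, since $H(p_0)$ is finite and each summand takes finitely many values (for infinite $\mathcal Y$, use \eqref{eq:dom} below). Now take expectations. Given $D_N$, the location $X$ has density $p_N$, so the left side has mean $E[H(p_N)]$. The first term on the right has mean $H(p_0)$. Given $D_{n-1}$, the $n$th summand has mean $\varphi(\bu_n)$, by \eqref{eq:law} and \eqref{eq:phi}.
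\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:main}]
By \eqref{eq:cost}, every policy costs at least $H(p_0)-N\varphi^*$, with equality exactly when $\varphi(\bu_n)=\varphi^*$ almost surely for all $n$. The slabs \eqref{eq:slabs} give $\bu_n=\bu^*$ at every stage, so the bound is attained. Taking prior $p$ and horizon $N-n$ gives $V(p,n)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:dec}]
Fix $\bu$ and choose a batch of sets with this operating point under $p_0$. We may regard the batch as one stage of the team, or as $M$ stages of single sensors with operating points
\[
v_m=P(Z^{(m)}=1\mid Y^{(1)},\dots,Y^{(m-1)}).
\]
The final posterior is the same, so Proposition \ref{prop:cost}, applied to both descriptions, gives
\[
\varphi(\bu)=\sum_m E[\varphi^{(m)}(v_m)]\le\sum_m\varphi^{(m)*}.
\]
Under \eqref{eq:prod} the pairs $(Z^{(m)},Y^{(m)})$ are independent. Then $v_m=v_m^*$ and equality holds.

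For uniqueness, suppose that $f_0^{(m)}\ne f_1^{(m)}$ for all $m$. The term of $\varphi^{(m)}(v)$ belonging to a given $y$ is an affine function of $v$ minus $\eta\log\eta$, where $\eta=vf_1^{(m)}(y)+(1-v)f_0^{(m)}(y)$. Hence $\varphi^{(m)}$ is strictly concave, and any maximizer $\bu$ of $\varphi$ has $v_m=v_m^*$ almost surely. These numbers determine the law of each report given the earlier ones, so $\sum_i u_iq_i=\sum_i u_i^*q_i$. The $q_i$ are linearly independent, being the tensor products of linearly independent pairs. Thus $\bu=\bu^*$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:prec}]
Proposition \ref{prop:cost} gives
\[
J=H(p_0)-\sum_{n=1}^N E[G(\bu_n,\bl_n)]\ge H(p_0)-NG^*.
\]
Equality holds when a maximizer of $G$ is used at every stage, which \eqref{eq:slabs} makes possible. Taking prior $p$ and horizon $N-n$ gives the value function. For fixed $\bl$, Proposition \ref{prop:dec} gives $\max_{\bu}G(\bu,\bl)=\sum_m\max_v G^{(m)}(v,l^{(m)})$, attained at the product of the individual maximizers. Each summand involves only its own $l^{(m)}$, so the summands can be maximized separately.
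\end{proof}

\noindent{\bf Infinite measurement alphabets.}
Since $|\log r|\le r+1/r$ and $u^{(k)}f_k\le\eta_{\bu}\le\sum_j f_j$, we have for every $y$
\begin{equation}\label{eq:dom}
\sum_k u^{(k)}f_k(y)\Big|\log\frac{f_k(y)}{\eta_{\bu}(y)}\Big|
\le\sum_k\big(f_k(y)+u^{(k)}\eta_{\bu}(y)\big)\le 2\sum_k f_k(y).
\end{equation}
The right side does not depend on $\bu$ and sums to $2K$ over $y$. With \eqref{eq:law}, this gives the integrability used in Proposition \ref{prop:cost}. It also gives the continuity of $\varphi$ by dominated convergence, because the inner sum in \eqref{eq:phi} equals $\sum_k u^{(k)}f_k\log f_k-\eta_{\bu}\log\eta_{\bu}$, which is continuous in $\bu$.

For continuous measurements, read the $f_k$ as densities and the sums over $y$ as integrals, and require each label $Z_n$ to be a measurable function of $(X,D_{n-1})$. The slab policy meets this requirement, since for $t\in[-C,C]$ we have $t_k\le t$ exactly when $F(t)\ge u^{(1)}+\dots+u^{(k)}$. The proofs are otherwise unchanged.

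\end{document}
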